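# Limits of the TPA embedding for linear extensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banks, Garrabrant, Huber and Perizzolo count linear extensions by sampling from a weighted distribution that keeps every item within about $\beta$ places to the right of its home position. They use an adjacent transposition chain and a bounding chain. We show that the worst mixing time of their chain, over all $\beta$ and all posets on $n$ items, is $(8/\pi^2+o(1))n^3\ln n$. This is twice Wilson's upper bound for uniform linear extensions. When $\beta\to\infty$ and $\beta=o(n/\ln^2 n)$, we find the exact limit of the worst total variation distance, and the bounding chain attains it. If positions may be updated in any order chosen independently of the state and the coins, the best constant is $1/3$, and an exact sampler achieves it. Finally, if items beyond a fixed limit receive any fixed rational weight $\lambda\in(0,1)$ instead of $0$, approximating the total weight is NP-hard.

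## 1 Introduction

Let $\preceq$ be a partial order on $[n]=\{1,\ldots,n\}$. For a permutation $\sigma$, let $\sigma(i)$ be the item in position $i$. Call $\sigma$ a *linear extension* if $a$ comes before $b$ whenever $a\prec b$, and let $\mathcal L$ be the set of these. Items are always labeled so that the identity lies in $\mathcal L$. Position $a$ is the *home* of item $a$, and $\sigma^{-1}(a)-a$ is its *displacement*.

To estimate $\#(\mathcal L)$ with the Tootsie Pop Algorithm (TPA), Banks et al. [2] introduced the following weights.

**Definition 1.** For $0<\beta\le n-1$, put $k=\lfloor\beta\rfloor$ and $K=\lceil\beta\rceil$. Let $f(d)=1$ for $d\le k$, let $f(k+1)=\beta-k$, and let $f(d)=0$ for $d>k+1$. The *weight* of $\sigma\in\mathcal L$ is
$$w(\sigma)=\prod_{a\in[n]}f(\sigma^{-1}(a)-a).$$
Let $\mu$ be the distribution on $\mathcal L$ proportional to $w$.

For example, suppose $n=4$ and the only relation is $1\prec2$. Then $(3,1,4,2)$ has weight $0$ at $\beta=1$, weight $0.3$ at $\beta=1.3$, and weight $1$ at $\beta=2$. At $\beta=n-1$, the distribution $\mu$ is uniform.

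The chain of [2] moves as follows. A *step at* $i\in[n-1]$ draws a fair bit $C$ and a uniform $U\in[0,1)$. It exchanges the items in positions $i$ and $i+1$ if
$$C=1,\qquad \sigma(i)\not\preceq\sigma(i+1),\qquad U<f(i+1-\sigma(i)).\tag{1}$$
Every such step is reversible with respect to $\mu$.

A *schedule* is a sequence of positions at which steps are taken. It may be random, but it is independent of the starting state and of the variables $C$ and $U$. The *uniform scan*, used in [2], draws the positions independently and uniformly.

Given $n$, $\beta$ and a schedule, let $D(t)$ be the largest total variation distance from $\mu$ after $t$ steps, over all posets and all starting states of positive weight. The *worst mixing time* is the least $t$ with $D(t)\le\epsilon$, for a fixed $\epsilon\in(0,1)$. Our goal is to find how far this sampler can be improved, both in speed and in the weights it handles.

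**Previous results.** At $\beta=n-1$ the chain is that of Karzanov and Khachiyan [10]. Following work of Bubley and Dyer [3], Wilson [17] showed that it mixes within $(4/\pi^2+o(1))n^3\ln n$ steps on every poset. He also showed that the antichain needs $(1/\pi^2-o(1))n^3\ln n$ steps, which Lacoin [11] proved to be sharp.

Huber [8] gave an exact uniform sampler based on a bounding chain. Banks et al. extended it to every $\beta$, with a bound of $4.3n^3\ln n$ expected steps. For the uniform distribution, Huber [9] later obtained $2.75n^3\ln n$ by sweeping through the positions in order. Schedules of fair adjacent swaps for an unconstrained deck are studied in [18]. Wang [16] recently proved that the random-to-random shuffle of [1] gives nearly uniform linear extensions in $O(n^2\ln n)$ operations. We know of no earlier sharp bound for the worst case of the weighted chain.

Here we show the following.

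- Under the uniform scan, the worst mixing time, maximized over $\beta$, is $(8/\pi^2+o(1))n^3\ln n$ (Theorem 2). So the worst weighted instance is slower than every uniform instance, by a factor of at least $2-o(1)$. No coupling improves on the bounding chain to first order in the worst case.
- The best constant over all schedules is $1/3$, and an exact sampler attains it (Theorem 3). So the constant $4.3$ can be lowered asymptotically to $1/3$, and no further with these steps.
- Wang's speedup does not carry over as it stands. His shuffle can need order $n^3$ operations at $\beta=1$ (Proposition 1).
- Giving late items a fixed rational weight $\lambda\in(0,1)$ makes approximate counting NP-hard (Theorem 4). The two endpoints $\lambda=0$ and $\lambda=1$ are both covered by [2].

The first three items are bounds on particular Markov chains. Only the last applies to all algorithms.

**Organization.** Section 2 compares the bounding chain with an exclusion process. Section 3 gives a simple slow poset, and Section 4 gives one that matches the comparison. Section 5 derives the sharp running times, and Section 6 proves the hardness result.

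## 2 The bounding chain

A *bounding state* $B$ is a word of length $n$. It contains each of the items $1,\ldots,r$ once, for some $r$, and has the symbol $\theta$ in its other positions. Initially $B=(\theta,\ldots,\theta,1,2,\ldots,n-K)$.

A step at $i$ applies rule (1) to $B$. Here $\theta$ is incomparable with everything, and the test on $U$ is skipped when $B(i)=\theta$. If this puts $\theta$ in position $n$, it is replaced by item $r+1$. Let $\tau$ be the first time that no $\theta$ remains.

A state $\sigma$ of positive weight is updated alongside $B$ with the same $U$. It uses the bit $1-C$ if $\sigma(i)=B(i+1)$, and the bit $C$ otherwise. This bit is fair given the past, so $\sigma$ follows the original chain.

The next lemma comes from [2, 8]. We include a proof, which tracks the order relations as in [9].

**Lemma 1.** *At all times, $\sigma^{-1}(a)\le B^{-1}(a)$ for every item $a$ in $B$. In particular, $\sigma=B$ from time $\tau$ on.*

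*Proof.* Three properties of $B$ hold initially and are preserved by swaps and replacements: its items form a down-set containing $[n-K]$, they appear in an order consistent with $\preceq$, and $B^{-1}(a)\le a+K$.

The claimed inequality holds initially, and it holds for an item just placed in position $n$. A step at $i$ could break it in only three ways.

First, suppose $\sigma(i)=B(i+1)=a$. The two words use opposite bits, so they do not both swap.

Second, suppose $\sigma(i)=B(i)=a$ and $\sigma$ swaps. Then $B$ also swaps unless $c=B(i+1)$ satisfies $a\prec c$. In that case $i<\sigma^{-1}(c)\le i+1$, so $\sigma$ could not have swapped.

Third, suppose $\sigma(i+1)=B(i+1)=a$, and that $B$ swaps but $\sigma$ does not. Let $c=\sigma(i)$. Either $c\prec a$, or $c$ failed the test on $U$, which forces $c+K\le i+1$. In both cases $c$ appears in $B$, with $i\le B^{-1}(c)\le i+1$. Hence $B(i)=c$, and $B$ would have failed the same test. ∎

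Let $F(t)$ be the maximum of $\mathbb P(\tau>t)$ over all posets. Running a second copy of the chain from $\mu$, alongside the same $B$, shows that $D(t)\le F(t)$.

**Definition 2.** The *exclusion process with exit* $L$ is a set $\eta\subseteq[L-1]$ of occupied sites. A step at $i<L$ exchanges the contents of sites $i$ and $i+1$ with probability $1/2$, and a particle reaching $L$ is removed. Steps at $i\ge L$ do nothing. Let $Q_{L,j}(t)$ be the probability that the process started from $[j]$ is nonempty after $t$ steps of the schedule.

**Lemma 2.** *For every schedule, $F(t)\le Q_{n,K}(t)$.*

*Proof.* Put $C'=1-C$ if $B(i)\ne\theta=B(i+1)$, and $C'=C$ otherwise. This bit is fair given the past. If $C'=1$, a lone $\theta$ in positions $\{i,i+1\}$ ends in position $i+1$. Drive $\eta$ by sending a lone particle in $\{i,i+1\}$ to $i+1$ if $C'=1$, and to $i$ otherwise.

Let $N_B(j)$ count the symbols $\theta$ in $[j]$, and let $N_\eta(j)$ count the particles there. The step replaces $N_\eta(i)$ by $(N_\eta(i-1)+N_\eta(i+1))/2$, rounded down if $C'=1$ and up otherwise. The same rule gives the new $N_B(i)$ when $C'=1$, and an upper bound on it when $C'=0$. Removal then resets the count at $n$ to the count at $n-1$ in both processes. Thus $N_B\le N_\eta$ at all times. ∎

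## 3 A slow poset: simple example

Take $\beta=1$, with $1\prec2\prec\cdots\prec n-2$ and with items $n-1$ and $n$ comparable to nothing. At most one of these two free items can come before item $n-2$. So one of them is last, and the other is in any of the first $n-1$ positions. There are $2(n-1)$ states of positive weight.

The free items can trade roles only when the wandering one returns to the right end. This already slows the random-to-random shuffle.

To define that shuffle here, let $s_i$ exchange positions $i$ and $i+1$ if the result is a linear extension of positive weight, and do nothing otherwise. One shuffle draws $i,j\in[n]$ independently and uniformly. It applies $s_i,\ldots,s_{j-1}$ in that order if $i<j$, and $s_{i-1},\ldots,s_j$ if $i>j$. Without the weights, $O(n\ln n)$ shuffles suffice on every poset [16].

**Proposition 1.** *In this example, at least $n^2/16$ shuffles are needed to reach distance $1/4$ from the worst starting state.*

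*Proof.* Each $s_i$ preserves $\mu$. The last item changes only when $s_{n-1}$ is applied to one of the two states ending in both free items. A shuffle uses $s_{n-1}$ with probability $2(n-1)/n^2$, and never more than once. In stationarity it therefore changes the last item with probability $2/n^2$.

Start from $\mu$ conditioned on item $n$ being last, an event of probability $1/2$. The last item changes within $t$ shuffles with probability at most $4t/n^2$. So the distance from $\mu$ is at least $1/2-4t/n^2$. ∎

A shuffle applies order $n$ of the maps $s_i$ on average, so the total work is $\Omega(n^3)$.

## 4 A slow poset: the broom

To match Lemma 2 we need many wandering items, and the right end must hold on to those that reach it. The weights can be made to do this.

**Definition 3.** Suppose $\beta\ge1$. Put
$$m=\lceil2(\beta+1)\ln n\rceil,\qquad \ell=n-m-k,$$
and assume $\ell>k$. The *broom* consists of a *handle* $1\prec\cdots\prec\ell$, then $m$ pairwise incomparable *bristles* $\ell+1,\ldots,\ell+m$ above the whole handle, and finally $k$ *free* items comparable to nothing.

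Let $c_a$ be the number of items larger than $a$ that come before $a$ in $\sigma$.

**Lemma 3.** *For every $\sigma$, $w(\sigma)=\prod_a f(c_a)$.*

*Proof.* The displacement of $a$ is $c_a$ minus the number of smaller items after $a$. So the two factors for $a$ agree if $c_a\le k$, or if no smaller item follows $a$.

Otherwise, let $b$ be the item of $[a]$ that comes last. Its displacement is $c_b\ge c_a+1\ge k+2$, and both products vanish. ∎

**Lemma 4.** *On the broom, the probability under $\mu$ that some free item comes before all the bristles is at most $1/(n-1)$.*

*Proof.* Let $R$ be the number of free items before all the bristles. Only free items contribute to $c_a$ for $a\le\ell$, so these $a$ have $f(c_a)=1$.

The relative orders of the items larger than $\ell$ correspond bijectively to the vectors $(c_a)_{a>\ell}$ with $0\le c_a\le n-a$. Given such an order, the handle can be inserted in $\binom{\ell+R}{R}$ ways. This number lies between $1$ and $n^R$.

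Let $\mathbb P_0$ make the $c_a$, $a>\ell$, independent, with probabilities proportional to $f$ on their ranges. By Lemma 3,
$$\mu(R=j)\le n^j\,\mathbb P_0(R\ge j).$$
For a bristle $a$ we have $n-a\ge k$, and $\sum_{d\ge0}f(d)=\beta+1$. Hence $\mathbb P_0(c_a<j)\ge j/(\beta+1)$ for $1\le j\le k$. If $R\ge j$, then every bristle has $c_a\ge j$. Therefore
$$\mu(R\ge1)\le\sum_{j\ge1}n^je^{-jm/(\beta+1)}\le\sum_{j\ge1}n^{-j}=\frac1{n-1}.\qquad∎$$

**Theorem 1.** *If $\beta\ge1$ and $\ell>k$, then for every schedule and every $t$,*
$$Q_{\ell,k}(t)-\frac1{n-1}\le D(t)\le F(t)\le Q_{n,K}(t).$$

*Proof.* Only the first inequality remains. Start the broom with the free items first, followed by the other items in increasing order. This state has weight $1$. Mark the free items, and erase a mark when its item first reaches position $\ell$.

Bristles always occupy positions beyond $\ell$. So a proposed swap involving a marked item pairs it with a free item or a handle item, and the partial order allows it. After the swap, a handle item has displacement at most $k$ and a free item has negative displacement. The test on $U$ therefore succeeds.

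Thus the marked positions form exactly the exclusion process with exit $\ell$. While a mark remains, a free item comes before all the bristles. Lemma 4 completes the proof. ∎

## 5 Analysis

Theorem 1 reduces both running time questions to the exclusion process.

**Theorem 2.** *Use the uniform scan.*

(a) *For all $\beta$ and $t$, $F(t)\le2K\exp(-\pi^2t/(8n^3))$.*

(b) *Suppose $\beta\to\infty$ and $\beta=o(n/\ln^2n)$. Fix $s\in\mathbb R$, and let $t=\lfloor(8/\pi^2)n^3(\ln\beta+s)\rfloor$. Then*
$$\lim_{n\to\infty}D(t)=\lim_{n\to\infty}F(t)=1-\exp\left(-\frac4\pi e^{-s}\right).$$

**Theorem 3.** *Fix $s>0$.*

(a) *Suppose $\beta\to\infty$ and $\beta=o(n/\ln^2n)$. For every schedule and every $t\le\frac13n^3(\ln\beta-s)$,*
$$D(t)\ge1-\exp(-e^s/3)-o(1).$$

(b) *There is a schedule, depending only on $n$, such that for all $\beta$ and all $t\ge\frac13n^3(\ln K+s)$,*
$$F(t)\le2e^{-s}+o(1).$$

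(c) *For every poset and every $\beta$, an exact sample from $\mu$ can be drawn in at most $(\frac13+o(1))n^3\ln n$ expected steps.*

Taking $\beta=n/\ln^3n$ in the lower bounds gives the constants $8/\pi^2$ and $1/3$ stated in the introduction. In the range of $\beta$ used for the lower bounds,
$$n-\ell=o(n/\ln n).\tag{2}$$

We first record what a step does on average. For a function $u$ on $[L-1]$, let $A_iu$ replace $u(i)$ and $u(i+1)$ by their mean, with the convention $u(L)=0$. So $A_{L-1}$ halves $u(L-1)$. For $i\ge L$, let $A_i$ be the identity. Each $A_i$ is symmetric and preserves the set of nonnegative nonincreasing functions.

The occupation probabilities of $\eta$ evolve by these operators. Started from an initial segment, they remain nonincreasing. Suppose $g:[L-1]\to[0,1]$ is nonincreasing with average at least $1/2$. Chebyshev's sum inequality then gives
$$\mathbb P(\eta\ne\emptyset)\le\mathbb E|\eta|\le2\,\mathbb E\sum_{x\in\eta}g(x).\tag{3}$$

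Under the uniform scan, a single particle jumps to each neighboring site with probability $r=1/(2(n-1))$. Its transition matrix on $[L-1]$ has eigenfunctions $\phi_j$ and eigenvalues $1-\gamma_j$, for $0\le j\le L-2$, where
$$\phi_j(x)=\cos\left(\omega_j(x-\tfrac12)\right),\qquad\omega_j=\frac{(2j+1)\pi}{2L-1},\qquad\gamma_j=4r\sin^2\frac{\omega_j}2.$$
Each $\phi_j$ has squared norm $(2L-1)/4$. Write $\gamma=\gamma_0$. The bounds $2x/\pi\le\sin x\le x$ on $[0,\pi/2]$ give $\gamma_j\ge(j+1)\gamma$.

The next lemma is a Poisson limit of a kind familiar for symmetric exclusion [13]. Its proof uses Liggett's comparison with independent particles [12, Chapter VIII]. For mixing of exclusion processes with open boundaries, see [5].

**Lemma 5.** *Use the uniform scan. Suppose $L\le n$, $L/n\to1$, $j\to\infty$, $j=o(L)$, and $\gamma t=\ln j+s+o(1)$ for a fixed $s$. Then $Q_{L,j}(t)\to1-\exp(-\frac4\pi e^{-s})$.*

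*Proof.* We may let steps occur at the times of a rate one Poisson process. This is because $Q_{L,j}$ is nonincreasing, a Poisson variable of mean $t$ is within $t^{2/3}$ of $t$ with high probability, and $\gamma t^{2/3}\to0$.

Let $H_v$ be the transition kernel on $[L-1]$ of one particle over time $v$. Let $h_v=H_v\mathbf 1$ be its survival probability, and let $\rho_v=H_v\mathbf 1_{[j]}$. We have
$$H_v(x,y)=\frac4{2L-1}\sum_ie^{-\gamma_iv}\phi_i(x)\phi_i(y).$$
Hence, uniformly in $x$ and $v\ge1/\gamma$,
$$\rho_v(x)=O(je^{-\gamma v}/L),\qquad|h_v(x)-h_v(x+1)|=O(e^{-\gamma v}/L).\tag{4}$$
Since $\sum_y\phi_0(y)\sim2L/\pi$, we also have $h_t(x)\sim\frac4\pi e^{-\gamma t}$ uniformly for $x\le j$. Thus
$$\prod_{x\le j}(1-h_t(x))\to\exp\left(-\tfrac4\pi e^{-s}\right).$$
It remains to show that this product differs from $\mathbb P(\eta_t=\emptyset)$ by $o(1)$.

Regard removed particles as stopped at $L$, and include them in the products below. For $u:[L]\to[0,1]$, let $u_v(x)$ be the expected value of $u$ at time $v$ for one particle started at $x$. Differentiate $\mathbb E\prod_{x\in\eta_v}u_{t-v}(x)$ in $v$. All terms cancel except those from adjacent particles. Integrating gives
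$$\prod_{x\in\eta_0}u_t(x)-\mathbb E\prod_{x\in\eta_t}u(x)
=r\int_0^t\mathbb E\sum_{\substack{i\le L-2\\ i,\,i+1\in\eta_v}}\big(u_{t-v}(i)-u_{t-v}(i+1)\big)^2\prod_{\substack{x\in\eta_v\\x\ne i,\,i+1}}u_{t-v}(x)\,dv.\tag{5}$$
The right side is nonnegative.

Sites $i$ and $i+1$ are both occupied at time $v$ exactly when their contents, traced backwards, avoid $L$ and end in $[j]$. The traced pair is again an exclusion process. Applying (5) to it with $u=\mathbf 1_{[j]}$ yields
$$\mathbb P(i,i+1\in\eta_v)\le\rho_v(i)\rho_v(i+1).$$
Now apply (5) with $\eta_0=[j]$ and $u=\mathbf 1_{\{L\}}$. The difference we need to bound lies between $0$ and
$$r\int_0^t\sum_{i\le L-2}\big(h_{t-v}(i)-h_{t-v}(i+1)\big)^2\rho_v(i)\rho_v(i+1)\,dv.$$

For $v\le1/\gamma$, use (4), $\sum_i\rho_v(i)\le j$, and $r/L^2=O(\gamma)$. This range contributes $O(je^{-2\gamma t})=O(1/j)$.

For $v\ge1/\gamma$, (4) gives $\rho_v(i)=O(e^{\gamma(t-v)}/L)$. Put $E(y)=\sum_xh_y(x)^2$. Then $E(y)\le Le^{-2\gamma y}$ and
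$$-E'(y)=2r\sum_{i<L}(h_y(i)-h_y(i+1))^2.$$
This range therefore contributes at most a constant times
$$L^{-2}\int_0^te^{2\gamma y}(-E'(y))\,dy\le\frac{1+2\gamma t}L,$$
by integration by parts. Both contributions tend to $0$. ∎

*Proof of Theorem 2.* For (a), take $L=n$ and $g=\phi_0$ in (3). Concavity shows that the average of $\phi_0$ is at least $1/2$. Also,
$$\gamma=\frac{1-\cos(\pi/(2n-1))}{n-1}\ge\frac{\pi^2}{8n^3}.$$
Lemma 2 now gives $F(t)\le2K(1-\gamma)^t$, as required.

For (b), both $L=\ell$ and $L=n$ satisfy $\gamma t=\ln\beta+s+o(1)$, by (2). Apply Lemma 5 to both ends of Theorem 1. ∎

An arbitrary schedule has no fixed eigenfunction. Instead we follow a weighted average of logarithms, in the manner of Donsker and Varadhan [4].

**Lemma 6.** *For every schedule and $1\le j<L$,*
$$Q_{L,j}(t)\ge1-\exp\left(-\frac j3e^{-3t/(L-1)^3}\right).$$

*Proof.* By conditioning, we may fix the schedule $i_1,\ldots,i_t$. The survival probability of one particle is $h=A_{i_1}\cdots A_{i_t}\mathbf 1$, which is positive and nonincreasing.

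Suppose $u$ takes values in $[0,1]$ and a step at $i$ takes $\eta$ to $\eta'$. Then
$$\mathbb E\prod_{x\in\eta'}(1-u(x))\le\prod_{x\in\eta}(1-A_iu(x)).$$
This is an equality unless both $i$ and $i+1$ are occupied, when it is the arithmetic-geometric mean inequality. Iterating from $u=\mathbf 1$ gives
$$1-Q_{L,j}(t)\le\exp\Big(-\sum_{x\le j}h(x)\Big).\tag{6}$$

Let $G=\sum_{x<L}(L-x)^2$ and $\nu(x)=(L-x)^2/G$. Then $G\ge(L-1)^3/3$ and $\nu(x)\le3/L$. We claim that for every positive $u$ and every $i$,
$$\sum_x\nu(x)\ln A_iu(x)\ge\sum_x\nu(x)\ln u(x)-\frac1G.\tag{7}$$
For $i=L-1$ the loss is $(\ln2)/G$. For $i<L-1$, put $a=\nu(i)$ and $b=\nu(i+1)$. By the log-sum inequality, the loss is at most
$$a\ln\frac{2a}{a+b}+b\ln\frac{2b}{a+b}\le(\sqrt a-\sqrt b)^2=\frac1G.$$
The inequality here is a standard comparison of divergences [15]. To check it, scale to $a=1+y$ and $b=1-y$. The coefficients of $y^{2p}$ on the two sides are $1/(p(2p-1))$ and $2\binom{2p}p4^{-p}/(2p-1)$, and $\binom{2p}p\ge4^p/(2p)$.

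Iterating (7) and using Jensen's inequality gives $\sum_x\nu(x)h(x)\ge e^{-t/G}$. Hence $\sum_xh(x)\ge(L/3)e^{-t/G}$. Since $h$ is nonincreasing, $\sum_{x\le j}h(x)\ge(j/3)e^{-t/G}$. Substitute this into (6). ∎

*Proof of Theorem 3.* Part (a) follows from Theorem 1, Lemma 6 and (2).

For (b), we combine the sweeps of [9, 17] with parabolic update frequencies like those of [3]. Put $g(x)=n+1-x$ on $[n-1]$, and let $\Gamma=\sum_xg(x)$. The schedule consists of independent repetitions of the following.

> **RandomSweep**
> 1. Draw $J\in[n-1]$ with $\mathbb P(J=j)=g(j)/\Gamma$.
> 2. Take steps at $J,J+1,\ldots,n-1$, in that order.

Follow one particle through a sweep, giving it value $g$ at its final site and value $0$ if it is removed. Let $V(x)$ be its expected value when it sits at $x$ just before the step at $x$. Then $V(n)=0$ and $V(x)=(g(x)+V(x+1))/2$, so $V(x)=g(x)-1$.

Suppose the particle begins the sweep at $x$. If $x<J$, it does not move. If $x=J$, its expected value is $g(x)-1$. If $x>J$, its expected value is $(g(x-1)+V(x))/2=g(x)$. Averaging over $J$ gives $(1-1/\Gamma)g(x)$.

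Apply (3) to $g/n$, and use the coupling of Lemma 2. After $N$ sweeps, some $\theta$ remains with probability at most
$$2Ke^{-N/\Gamma}.\tag{8}$$
A sweep has fewer than $n$ steps, and its mean length is
$$\frac1\Gamma\sum_xg(x)(g(x)-1)=\frac{n^3-n}{3\Gamma}.$$
Take $N=\lfloor\Gamma(\ln K+s-n^{-1/2})\rfloor$. The total length has mean at most $\frac13n^3(\ln K+s)-\frac13n^{5/2}$ and variance $O(n^4\ln n)$. By Chebyshev's inequality, it exceeds $\frac13n^3(\ln K+s)$ with probability $o(1)$. Together with (8), this proves (b).

For (c), use coupling from the past [8, 14] with independent blocks of $\lceil\Gamma\ln(n\ln n)\rceil$ sweeps. Each block restarts $B$ and defines a random map $\Phi$ on states that preserves $\mu$ in distribution. If no $\theta$ remains, $\Phi$ is constant and equals the final $B$.

Generate $\Phi_1,\Phi_2,\ldots$ until this first happens, say at $\Phi_p$. Output the value of the constant map $\Phi_1\circ\cdots\circ\Phi_p$. If $X\sim\mu$ is independent, then $\Phi_1\circ\cdots\circ\Phi_j(X)$ has law $\mu$ for each $j$, and it equals the output once $j\ge p$. So the output has law $\mu$.

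By (8), a block fails with probability at most $2/\ln n$. Every block has $O(n^3\ln n)$ steps, so further blocks and replays cost $O(n^3)$ in expectation. The first block has expected length $(\frac13+o(1))n^3\ln n$. ∎

When $\beta$ is an integer, $U$ is not needed. The sampler then uses at most $(\frac13+o(1))n^3\ln n$ random bits and comparisons in expectation. This includes the uniform case.

## 6 Allowing items to be late

Fix an integer $k\ge0$, and call an item *late* if its displacement exceeds $k$. Define
$$Z=\sum_{\sigma\in\mathcal L}\lambda^{\#\{\text{late items of }\sigma\}}.$$
At $\lambda=0$ this is the total weight for $\beta=k$, and at $\lambda=1$ it is $\#(\mathcal L)$. It is natural to hope that the values in between are also tractable.

**Theorem 4.** *Fix an integer $k\ge0$, a rational $\lambda\in(0,1)$, and $\epsilon\in(0,1)$. Given a poset on $[n]$ with the identity as a linear extension, it is NP-hard to approximate $Z$ within a factor of $2^{n^{1-\epsilon}}$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial time algorithm samples from the corresponding distribution within total variation distance $1/2$.*

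Garey and Johnson [6] showed that minimizing the number of late tasks under precedence constraints is NP-hard. In our setting the identity has no late items, so the difficulty must come from the number of linear extensions of each kind.

We reduce from the NP-complete problem of deciding whether a graph on $q$ vertices, with $q$ even, has a clique of size $q/2$. Let $e$ be its number of edges, and let $e(S)$ count the edges inside a vertex set $S$. Asymptotic notation refers to $q\to\infty$, with constants depending on $k$ and $\lambda$. Put
$$M=q^2,\qquad N=q^{20},\qquad\alpha=\frac{\sqrt\lambda}{1+\sqrt\lambda}<\frac12.$$

The *core* poset has a chain of $2N$ items for each vertex. The first $N$ items of each chain are *low* and the others are *high*. The item numbered $\lfloor\alpha N\rfloor$ in a chain is its *anchor*. For each edge, add $M$ low items, each below the anchors of both endpoints.

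The core has $n_0=2qN+Me$ items, of which $T_0=qN+Me$ are low. For a linear extension $x$ of the core, let $H(x)$ count the high items after position $T_0$. Let $S(x)$ be the set of vertices with fewer than $N$ items among the first $qN$ chain items of $x$.

We use Hoeffding's inequality [7] in the following form. In $p$ draws, with or without replacement, the number of successes differs from its mean by at least $\delta$ with probability at most $2e^{-2\delta^2/p}$.

**Lemma 7.** *There is a polynomial time computable $Y_0>0$ such that, uniformly over sets $S$ of size $q/2$,*
$$\sum_{x:\,S(x)=S}\lambda^{H(x)}=(1+o(1))\,Y_0\,\lambda^{-Me(S)/2}.$$
*The sum of $\lambda^{H(x)}$ over all $x$ with $|S(x)|\ne q/2$ is $o(Y_0)$.*

*Proof.* Deleting the edge items leaves a shuffle $z$ of the $q$ chains. Let $j_v$ count the items of chain $v$ in the first $qN$ positions of $z$. The number of high items after those positions is
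$$H_0(z)=\sum_v\min(N,2N-j_v).$$
Exactly $(qN)!^2/\prod_vj_v!(2N-j_v)!$ shuffles have a given vector $(j_v)$. So $W=\sum_z\lambda^{H_0(z)}$ can be computed by extracting a coefficient from the $q$th power of a polynomial.

Draw $z$ with probability $\lambda^{H_0(z)}/W$. Since $\sum_vj_v=qN$, we have $H_0=qN-\frac12\sum_v|j_v-N|$. Let $b$ be the binomial mass function with parameters $2N$ and $\alpha$. As $\alpha/(1-\alpha)=\sqrt\lambda$, the law of $(j_v)$ on the set $\sum_vj_v=qN$ is proportional to
$$\prod_v\max\{b(j_v),\,b(2N-j_v)\}.$$

The sum of these products is at least $(2N+1)^{-q}$. To see this, put half of the $j_v$ at a mode of $b$ and half at its reflection. The vectors with some $j_v$ farther than $N^{3/4}$ from both $2\alpha N$ and $2(1-\alpha)N$ contribute at most $q2^{q+1}e^{-\sqrt N}$. For all other vectors, the constraint $\sum_vj_v=qN$ forces exactly half of the $j_v$ to be near each value.

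Given $(j_v)$, the first $qN$ positions form a uniform shuffle. For fixed $p\le qN$ and $v$, the number of items of chain $v$ in the first $p$ positions is within $N^{3/4}$ of $pj_v/(qN)$, except with probability $2e^{-2\sqrt N/q}$.

Call $z$ *typical* if all these estimates hold. For large $q$, the probability of being atypical is at most $e^{-q^9}$. For typical $z$, the set $S=\{v:j_v<N\}$ has size $q/2$, and the anchor of $v$ has position
$$p_v=(1+O(N^{-1/4}))\,\frac{qN}2\cdot\begin{cases}1,&v\in S,\\ \sqrt\lambda,&v\notin S.\end{cases}$$
By symmetry, all sets $S$ of that size are equally likely.

Now insert the edge items one at a time. An item for edge $uv$ has between $\min(p_u,p_v)$ and $\min(p_u,p_v)+Me$ available places. Since $MeN^{-1/4}\le1/q$, a typical $z$ has
$$(1+o(1))\,(qN/2)^{Me}\,\lambda^{M(e-e(S))/2}$$
completions $x$. Its anchors lie in the first $qN$ positions, so every completion has $H(x)=H_0(z)$. Typical shuffles thus give the stated sum, with
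$$Y_0=\binom q{q/2}^{-1}W\,(qN/2)^{Me}\,\lambda^{Me/2}.$$

Any $z$ has at most $n_0^{Me}$ completions, each with $H(x)\ge H_0(z)-Me$. So atypical shuffles contribute at most $Y_0\exp(O(q^4\ln q)-q^9)=o(Y_0)$. ∎

To turn $H$ into a count of late items, add a *ruler*. This is a chain of $R_1+R_2$ items incomparable with the core, where $R_1=n_0^5$ and $R_2=n_0^3$. Assign homes, consistently with the partial order, in the following sequence: the low items, the first $R_1$ ruler items, the high items, and the remaining ruler items.

**Lemma 8.** *There is a polynomial time computable $Z_0>0$ such that, uniformly in $x$, the linear extensions inducing $x$ on the core contribute $\Theta(Z_0\lambda^{H(x)})$ to $Z$.*

*Proof.* Such an extension is determined by numbers $0\le y_1\le\cdots\le y_{n_0}\le R_1+R_2$, where $y_j$ counts the ruler items before $x(j)$. Put $T=T_0+k$ and $c=n_0+k$.

The last $R_2$ ruler items are never late. One of the first $R_1$ is late exactly when more than $T$ core items precede it. So there are $(R_1-y_{T+1})^+$ late ruler items.

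Call an index $j\le T$ *good* if $c<y_j<R_1-c$. Call an index $j>T$ *good* if $y_j>R_1+c$. A low item at a good index is late. A high item at a good index $j$ is late exactly when $j>T$.

Let $H'(x)$ count the high items after position $T$, so that $H(x)-k\le H'(x)\le H(x)$. The number of late core items differs from $T_0+H'(x)$ by at most the number of bad indices.

The two ranges of good values have sizes $g_1=R_1-2c-1$ and $g_2=R_2-c$. The number of vectors $y$ with no bad index is
$$Z_1=\binom{g_1+T-1}T\binom{g_2+n_0-T-1}{n_0-T}.$$
Each has weight $\lambda^{T_0+H'(x)}$.

Suppose instead that there are $b_1$ bad indices up to $T$ and $b_2$ beyond it. The good values can be chosen in at most $Z_1(n_0/g_1)^{b_1}(n_0/g_2)^{b_2}$ ways. Each bad value with index at most $T$ has at most $2R_2$ choices. For the other bad values, use
$$\lambda^{(R_1-y_{T+1})^+}\le\prod_{\text{bad }j>T}\lambda^{(R_1-y_j)^+/n_0},\qquad\sum_{y=0}^{R_1+c}\lambda^{(R_1-y)^+/n_0}=O(n_0).$$
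Relative to $Z_1\lambda^{T_0+H'(x)}$, these vectors therefore contribute at most
$$\left(\frac{2R_2n_0}{\lambda g_1}\right)^{b_1}\left(\frac{O(n_0^2)}{\lambda g_2}\right)^{b_2}.$$
Both bases are $O(1/n_0)$, so the sum over $(b_1,b_2)\ne(0,0)$ is $o(1)$. Take $Z_0=Z_1\lambda^{T_0}$. ∎

*Proof of Theorem 4.* The construction has polynomial size. By Lemmas 7 and 8,
$$Z=\Theta\Big(Z_0Y_0\sum_{|S|=q/2}\lambda^{-Me(S)/2}\Big).$$
Put $e^*=\binom{q/2}2$ and $X=Z_0Y_0\lambda^{-Me^*/2}$. If the graph has a clique of size $q/2$, then $Z=\Omega(X)$. Otherwise $Z=O(2^q\lambda^{q^2/2}X)$. For large $q$, this gives $Z\ge2^{-q}X$ in the first case and $Z\le2^{-q-2}X$ in the second.

Let $n_1$ be the size of this poset. Stack $p=\lceil n_1^{1/\epsilon}\rceil+1$ copies, each entirely below the next, and concatenate their home orders. The result has $n=pn_1$ items and total weight $Z^p$. The two cases now differ by a factor of $4^p$, while $n^{1-\epsilon}<p$. So an approximation within $2^{n^{1-\epsilon}}$ decides between them.

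For sampling, use a single copy. If a clique of size $q/2$ exists, the same two lemmas show that $S(x)$ is such a clique with probability $1-o(1)$. A sampler within distance $1/2$ finds one with probability at least $1/2-o(1)$, and its answer can be checked. This gives $\mathrm{NP}=\mathrm{RP}$. ∎

The same hardness applies to counting the linear extensions with at most $r$ late items, when $r$ is part of the input. Indeed, if that count is $L_r$, then $Z=(1-\lambda)\sum_{r\ge0}\lambda^rL_r$, and $L_r=L_n$ for $r\ge n$. So the largest displacement, which defines the TPA shells, cannot be replaced by the $(r+1)$th largest.

## 7 Conclusion

The bounding chain waits for every $\theta$ to reach the right end, which might look wasteful. On the broom, the weighted chain itself must wait just as long, to first order. This fixes the worst case at $(8/\pi^2+o(1))n^3\ln n$ steps for the uniform scan and $(1/3+o(1))n^3\ln n$ for the best schedule. The weights are also rigid, since a fixed positive allowance for late items makes approximate counting NP-hard.

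We have not determined the sharp constant for each $\beta$ of order $n/\ln^2n$ or larger. It also remains open whether different moves can sample from the embedding in nearly quadratic time.

## References

1. A. Ayyer, A. Schilling and N. M. Thiéry. Spectral gap for random-to-random shuffling on linear extensions. *Exp. Math.* 26, 2017.
2. J. Banks, S. M. Garrabrant, M. L. Huber and A. Perizzolo. Using TPA to count linear extensions. arXiv:1010.4981, 2010; *J. Discrete Algorithms* 51, 2018.
3. R. Bubley and M. Dyer. Faster random generation of linear extensions. *Discrete Math.* 201, 1999.
4. M. D. Donsker and S. R. S. Varadhan. On a variational formula for the principal eigenvalue for operators with maximum principle. *Proc. Natl. Acad. Sci. USA* 72, 1975.
5. N. Gantert, E. Nestoridi and D. Schmid. Mixing times for the simple exclusion process with open boundaries. *Ann. Appl. Probab.* 33, 2023.
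6. M. R. Garey and D. S. Johnson. Scheduling tasks with nonuniform deadlines on two processors. *J. ACM* 23, 1976.
7. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
8. M. Huber. Fast perfect sampling from linear extensions. *Discrete Math.* 306, 2006.
9. M. Huber. Generating uniform linear extensions using few random bits. arXiv:2506.14725, 2025.
10. A. Karzanov and L. Khachiyan. On the conductance of order Markov chains. *Order* 8, 1991.
11. H. Lacoin. Mixing time and cutoff for the adjacent transposition shuffle and the simple exclusion. *Ann. Probab.* 44, 2016.
12. T. M. Liggett. *Interacting Particle Systems*. Springer, 1985.
13. T. M. Liggett. Distributional limits for the symmetric exclusion process. *Stochastic Process. Appl.* 119, 2009.
14. J. G. Propp and D. B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures Algorithms* 9, 1996.
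15. F. Topsøe. Some inequalities for information divergence and related measures of discrimination. *IEEE Trans. Inform. Theory* 46, 2000.
16. H. Wang. Optimal mixing of random-to-random shuffling on linear extensions. arXiv:2611.19829, 2026.
17. D. B. Wilson. Mixing times of lozenge tiling and card shuffling Markov chains. *Ann. Appl. Probab.* 14, 2004.
18. *How many coin flips does it take to shuffle a deck?* arXiv:2612.25892, 2026.
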